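# Covering Hyperbolic Balls by Euclidean Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds in hyperbolic space depend on the number of $\epsilon$-balls needed to cover a ball of radius $R$. In dimension $d$ and curvature $-\kappa$, Alvarado, Löbel and Petrache state that this number has order $e^{d\sqrt\kappa R}/(\sqrt\kappa\,\epsilon)^d$. We prove their upper bound, with constant $2$, in every dimension and curvature. Their lower bound is false, because the true exponent is $(d-1)\sqrt\kappa R$. We prove a corrected two-sided estimate for all $\kappa>0$ and $0<\epsilon\le R$. The argument uses neither Riemannian volume nor hyperbolic packing bounds. Completing one square turns hyperbolic balls into ellipsoids, and the rest is Euclidean counting.

## 1 Introduction

Hyperbolic spaces are widely used to represent hierarchical data in few dimensions [5, 10]. Their balls grow exponentially, which leaves room for trees but also enlarges the classes of Lipschitz functions defined on them. Covering numbers measure this cost.

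The main theorem of Alvarado, Löbel and Petrache [1, Thm. 3.1], from which their learning bounds are derived, concerns a ball $\mathcal Z$ of radius $R$ in the $d$-dimensional space of curvature $-\kappa$. It asserts that

$$N(\mathcal Z,\epsilon)\simeq \frac{e^{d\sqrt\kappa R}}{(\sqrt\kappa\,\epsilon)^d}\qquad(\epsilon\lesssim1,\ R\gtrsim1).\tag{1.1}$$

**The lower bound in (1.1) is false**, even if the constants may depend on $d$, $\kappa$ and $\epsilon$. The error lies in the estimate of $\int_0^r\sinh^{d-1}t\,dt$, which grows like $e^{(d-1)r}$ rather than $e^{dr}$. We therefore prove the upper bound as printed, together with a corrected two-sided statement.

The proof in [1] combines the hyperbolic volume formula with an appeal to the packing bounds of [4]. The simplest alternative we know is the standard comparison

$$\frac{V(R)}{V(\epsilon)}\le N(\mathcal Z,\epsilon)\le\frac{V(R+\epsilon/2)}{V(\epsilon/2)},\tag{1.2}$$

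where $V$ is the Riemannian volume of a ball. See [2, Lemma 3.2] or [8, App. B] for its packing half. Once the volume formula is granted and its integral estimated, (1.2) quickly gives the correct order for fixed $d$ and $\kappa$.

However, a tradeoff between curvature and dimension requires both to vary, and there (1.2) falls short. By [4, Lemma 4.6], its right side for $\kappa=\epsilon=1$ and $R=2$ is at least $(\sinh\frac52/\sinh\frac12)^{d-1}>11^{d-1}$, while (1.1) asks for $e^{2d}<8^d$. It also loses an unbounded factor as $\kappa\to\infty$. The usual way to improve on a packing bound is a random or greedy covering argument in the style of Rogers [3, 9, 11], which we do not need.

We work in the model of Gans [6], obtained by projecting the hyperboloid orthogonally onto $\mathbb R^d$. That balls become ellipsoids in this model is classical. The analogous projection of a hemisphere was used for packings by Kabatiansky and Levenshtein (see [4, Sec. 2]). We also borrow the familiar device of covering a ball layer by layer (see [12] in Euclidean space, and [7, Sec. 9] for a related hyperbolic construction). Our lower bound differentiates the law of cosines, as in [4, Lemma 4.5]. The contributions of this note are the following:

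- We reduce the problem, by one algebraic identity, to covering a Euclidean ball by ellipsoids. The proof uses no invariant measure, volume integral or cited covering or packing theorem.
- We obtain the upper bound of (1.1) with an absolute constant, and the true order of $N(\mathcal Z,\epsilon)$ uniformly in curvature and in both radii. The parameter governing growth is $(d-1)\sqrt\kappa$.

## 2 Preliminaries

**Covering numbers.** Balls are closed, and $N(\mathcal Z,\epsilon)$ is the least number of balls of radius $\epsilon$ covering $\mathcal Z$. Our lower bound allows arbitrary centers and our coverings have centers in $\mathcal Z$, so either convention may be used. We assume $\epsilon\le R$, since otherwise one ball suffices.

A set is *$a$-separated* if its points are at mutual distance greater than $a$. A maximal $a$-separated subset of a set $S$ comes within distance $a$ of every point of $S$.

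**Hyperbolic spaces.** We identify $\mathbb H^d$ with $\mathbb R^d$, carrying the distance $\rho$ given by

$$\cosh\rho(x,p)=x_0p_0-x\cdot p,\qquad\text{where } x_0:=\sqrt{1+|x|^2}.\tag{2.1}$$

This is the hyperboloid model with its time coordinate omitted. The substitution $x=2z/(1-|z|^2)$ turns (2.1) into the Poincaré distance formula used in [1]. The hyperbolic ball of radius $r$ about the origin is $\{x_0\le\cosh r\}=\{|x|\le\sinh r\}$.

**Model spaces.** The space $M^d_\kappa$ is $\mathbb H^d$ with distance $\rho/\sqrt\kappa$. It is homogeneous, so our task is to cover the ball of radius $r$ about the origin of $\mathbb H^d$ by balls of radius $\delta$, where

$$r:=\sqrt\kappa\,R,\qquad \delta:=\sqrt\kappa\,\epsilon .$$

We write

$$T:=\frac{\sinh r}{\sinh\delta}\ge1,\qquad \theta:=\frac{\tanh\delta}{\tanh r}\le1,\qquad\text{so that}\quad \theta T=\frac{\cosh r}{\cosh\delta}.$$

## 3 Growth of balls in negative curvature

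The first estimate below is the upper bound of (1.1). The second gives the true order of the covering number.

**Theorem 3.1.** *Let $d\ge2$, $\kappa>0$ and $0<\epsilon\le R$. Every ball $\mathcal Z\subset M^d_\kappa$ of radius $R$ satisfies*

$$N(\mathcal Z,\epsilon)\le 2\,\frac{e^{d\sqrt\kappa R}}{(\sqrt\kappa\,\epsilon)^d}\tag{3.1}$$

*and*

$$\frac{T^{d-1}}{\theta}\le N(\mathcal Z,\epsilon)\le d\,5^d\,\frac{T^{d-1}}{\theta}.\tag{3.2}$$

*Proof.* **Balls are ellipsoids.** Given a center $p$, rotate so that $p=(a,0,\dots,0)$, and write $x=(x_1,x')$. By (2.1), the condition $\rho(x,p)\le\delta$ reads $p_0x_0\le\cosh\delta+ax_1$. Squaring is reversible because $p_0x_0>|ax_1|$, and completing the square gives

$$\frac{(x_1-a\cosh\delta)^2}{p_0^2}+|x'|^2\le\sinh^2\delta .$$

Divide all Euclidean lengths by $\sinh\delta$. Then $\mathcal Z$ becomes the Euclidean ball $B_T$ of radius $T$. The $\delta$-ball about $p$ becomes an ellipsoid $E_c$ with center $c=p\coth\delta$. Its semi-axis in the direction of $c$ is

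$$p_0=\sqrt{1+|c|^2\tanh^2\delta}\ \ge1,$$

and all its other semi-axes equal $1$. If $c\in B_T$, then $p\in\mathcal Z$.

**Proof of (3.1).** Let $C$ be a maximal $1$-separated subset of $B_T$. Each $E_c$ contains the unit ball about $c$, so the $E_c$ with $c\in C$ cover $B_T$. The half-balls $\{c+v:|v|\le\frac12,\ v\cdot c\le0\}$ are disjoint and lie in the ball of radius $\sqrt{T^2+1/4}$. Comparing Lebesgue measures,

$$N(\mathcal Z,\epsilon)\le2\,(1+4T^2)^{d/2}.\tag{3.3}$$

It remains to check that $\delta^2(1+4T^2)<e^{2r}$. For $\delta\le1$, the left side is at most $1+4\sinh^2r=e^{2r}-1+e^{-2r}$. For $\delta\ge1$, we have $\delta\le r<e^r/2$ and $\delta/\sinh\delta\le\frac67$, so it is at most $(\frac14+\frac{36}{49})e^{2r}$. Both quantities are less than $e^{2r}$.

**Lower bound in (3.2).** The case $r=\delta$ is trivial, so assume $\theta T>1$. In the coordinates (2.1), let $p=u\sinh t$ with $|u|=1$ and $t>0$. A point $x\in\mathcal Z$ is within distance $\delta$ of $p$ exactly when

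$$x\cdot u\ge\frac{x_0\cosh t-\cosh\delta}{\sinh t}.$$

The right side has $t$-derivative $(\cosh\delta\cosh t-x_0)/\sinh^2t$. Since $x_0\le\cosh r$, this is nonnegative whenever $p_0=\cosh t\ge\theta T$. A center with $p_0>\theta T$ can therefore be moved toward the origin until $p_0=\theta T$ without uncovering any point of $\mathcal Z$.

After these moves, each ellipsoid of a cover has at most $\theta T$ times the measure of the unit ball. At least $T^d/(\theta T)$ of them are needed to cover $B_T$.

**Upper bound in (3.2).** For $|c|\le T$, the long semi-axis of $E_c$ satisfies

$$p_0\ge\frac{|c|}{T}\sqrt{1+\frac{\sinh^2r}{\cosh^2\delta}}\ge\theta|c|.$$

Fix $s\in[1,T]$, and let $C_s$ be a maximal $\frac12$-separated subset of the sphere $|y|=s$. The balls of radius $\frac14$ about its points are disjoint and lie between the spheres of radii $s\pm\frac14$. Hence

$$\#C_s\le(4s+1)^d-(4s-1)^d\le2d\,(5s)^{d-1}.$$

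The ellipsoids $E_c$ with $c\in C_s$ cover the whole shell $(1-\theta/2)s\le|x|\le s$. Indeed, write $x=\lambda y$ with $|y|=s$, and choose $c\in C_s$ with $|y-c|\le\frac12$. Then

$$x-c=\lambda(y-c)+(\lambda-1)c .$$

The first summand has length at most $\frac12$. The second is parallel to $c$ and has length at most $\theta|c|/2\le p_0/2$. Both lie in $\frac12(E_c-c)$, so $x\in E_c$ by convexity.

Use these shells for $s=T(1-\theta/2)^k$, $k=0,1,\dots$, as long as $s\ge1$. What remains lies in the unit ball $E_0$. Since $d\ge2$ and $T^{d-1}/\theta\ge1$,

$$N(\mathcal Z,\epsilon)\le1+2d\,(5T)^{d-1}\sum_{k\ge0}(1-\theta/2)^k=1+\frac{4d\,(5T)^{d-1}}{\theta}\le d\,5^d\,\frac{T^{d-1}}{\theta}.\qquad\square$$

Restricting to small $\delta$ and large $r$ gives the corrected form of (1.1).

**Corollary 3.2.** *If $\sqrt\kappa\,\epsilon\le1\le\sqrt\kappa R$, then*

$$e^{-d}\,\frac{e^{(d-1)\sqrt\kappa R}}{(\sqrt\kappa\,\epsilon)^d}\le N(\mathcal Z,\epsilon)\le d\,5^d\,\frac{e^{(d-1)\sqrt\kappa R}}{(\sqrt\kappa\,\epsilon)^d}.\tag{3.4}$$

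*Proof.* In this range, $\delta\le\sinh\delta\le\delta\sinh1$ and $e^{r-1}\sinh1\le\sinh r\le e^r/2$. Thus $e^{r-1}/\delta\le T\le e^r/(2\delta)$. Also $e^{-r}\le\cosh\delta/\cosh r\le4e^{-r}$. Insert these bounds in $T^{d-1}/\theta=T^d\cosh\delta/\cosh r$, and use $4\le2^d$. □

The next consequence identifies the tradeoff parameter and refutes the printed lower bound.

**Corollary 3.3.** *For fixed $d\ge2$, $\kappa>0$ and $\epsilon>0$,*

$$\lim_{R\to\infty}\frac{\ln N(\mathcal Z,\epsilon)}{R}=(d-1)\sqrt\kappa .$$

*In particular, the ratio of the left side of (1.1) to its right side tends to $0$.*

*Proof.* As $r\to\infty$, we have $\ln T=r+O(1)$ and $\theta\to\tanh\delta>0$. Apply (3.2). □

Estimate (3.4) has two further features, both of which are necessary:

- The lower constant must decay exponentially in $d$. For fixed $r$ and $\delta$, this follows from (3.3) and the strict inequality $1+4T^2<e^{2r}/\delta^2$.
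- The restrictions on the radii must involve $\kappa$. If $\kappa\to0$ with $R$ and $\epsilon$ fixed, then $T^{d-1}/\theta$ tends to the Euclidean value $(R/\epsilon)^d$, while the expressions in (1.1) and (3.4) diverge.

## 4 Conclusions and future work

After rescaling the Gans coordinates, a hyperbolic ball is a Euclidean unit ball stretched in the radial direction. Ignoring the stretch gives the upper estimate of [1], which is the geometric input to their generalization bounds. Taking it into account saves a factor $\cosh r/\cosh\delta$ and gives the true covering number up to constants depending only on $d$. The tradeoff between curvature and dimension persists, with $(d-1)\sqrt\kappa$ in place of $d\sqrt\kappa$.

We have not optimized the factor $d\,5^d$ in (3.2). A natural next step is to combine thinner shells with the economical sphere coverings of [3], aiming at a factor polynomial in $d$. Another is to carry the corrected exponent through to sample complexity bounds.
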